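# A complete taxonomy of judgment aggregation rules by majority-preservation, unanimity, monotonicity and reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Pigozzi, Slavkovik, van der Torre and Vesic determined which of ten judgment aggregation rules satisfy majority-preservation, unanimity, monotonicity, homogeneity and reinforcement. We determine which combinations of these properties are satisfied by any rule defined on all agendas. Counting the weak forms of the first two properties, exactly 48 of the 54 conceivable combinations occur. The main obstruction is that no rule is majority-preserving, reinforcing and weakly unanimous. This remains true if the rule need only follow supermajorities of a fixed size below unanimity. Under strong unanimity and a weak form of reinforcement, the best supermajority threshold on agendas with $m$ issues is $1-(2+o(1))/\sqrt m$. We also extend the Borda rule to a monotonic rule on all agendas.

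## 1 Introduction

Judgment aggregation offers many rules for turning individual yes/no judgments on related issues into consistent collective ones. Lang et al. [6] compared ten of them. Three are undominated in their comparison. The ranked agenda and leximax rules have every property considered except reinforcement. The median rule has every property except the two forms of unanimity. A comparison of finitely many rules leaves open whether a better rule exists. For rankings one does: Kemeny's rule has all these properties.

Later work gives related information. Nehring, Pivato and Puppe [8] characterize the agendas on which sequential majority voting can overrule a unanimous judgment. Nehring and Pivato [7] characterize the median rule, under regularity conditions, by reinforcement, continuity and ensemble supermajority efficiency. Their result concerns rules satisfying this last, much stronger, majoritarian axiom. In single-winner voting, reinforcement already conflicts with Condorcet-consistency [10]. That conflict does not carry over to judgment sets, since the median rule is both reinforcing and majority-preserving.

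This paper makes three contributions.

First, we prove that majority-preservation, reinforcement and weak unanimity cannot hold together on all agendas. The proof assumes no anonymity, neutrality or continuity. It needs only one half of reinforcement, which we call weak reinforcement, and it applies even if the rule need only follow supermajorities above $1-\varepsilon$, for any fixed $\varepsilon>0$.

Second, we measure the conflict. Under strong unanimity and weak reinforcement, the largest possible $\varepsilon$ on agendas with at most $m$ issues is $(2+o(1))/\sqrt m$. For anonymous and neutral rules it is exactly $2/(1+\sqrt m)$ when $m\ge 9$ is the square of a prime power. For the original properties, we find the smallest size of an agenda on which the conflict occurs, exactly for anonymous and neutral rules and to within one issue in general.

Third, we extend the classification of [6] from ten rules to all rules. In particular, their three undominated rules are undominated among all rules, and exactly one further maximal combination of their six properties exists. Along the way we give a monotonic extension of the Borda rule, which [6] asks for.

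Section 2 fixes the definitions and Section 3 presents the rules we need. Section 4 contains the impossibility and threshold results, and Section 5 the classification. Section 6 summarizes and lists what remains open.

## 2 Preliminaries

We use the framework of [6]. An *agenda* consists of $m$ issues $\{\varphi,\neg\varphi\}$ and an integrity constraint. A judgment set is *rational* if it is complete and consistent with the constraint. The letters $J,J'$ always denote rational judgment sets. A *profile* $P$ is a nonempty finite sequence of them. We write $P+Q$ for concatenation and $kP$ for the sum of $k$ copies of $P$. The number of voters accepting $\varphi$ is $N(P,\varphi)$, and $\nu(P,\varphi)=N(P,\varphi)/|P|$. A proposition is *unanimous* if $\nu(P,\varphi)=1$. A *rule* $F$ assigns to every profile, on every agenda, a nonempty set $F(P)$ of rational judgment sets, its *winners*.

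The set of rational extensions of the majoritarian judgment set is
$$E(P)=\{J:\nu(P,\varphi)\ge \tfrac12\text{ for all }\varphi\in J\}.$$
The profile is *majority-consistent* if $E(P)\ne\emptyset$. We have
$$E(P)\cap E(Q)\neq\emptyset\ \Longrightarrow\ E(P+Q)=E(P)\cap E(Q).\tag{1}$$
Indeed, let $J$ lie in the intersection and let $J'\in E(P+Q)$. Every issue on which $J$ and $J'$ differ is tied in $P+Q$, hence in both $P$ and $Q$. The reverse inclusion is clear.

**Definition 1** (the properties of [6]). A rule $F$

- is *majority-preserving* if $F(P)=E(P)$ whenever $E(P)\ne\emptyset$, and *weakly majority-preserving* if always $E(P)\subseteq F(P)$;
- is *strongly unanimous* if every unanimous proposition belongs to every winner, and *weakly unanimous* if each belongs to some winner;
- is *reinforcing* if $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty, and *homogeneous* if $F(kP)=F(P)$;
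- is *monotonic* if, whenever all winners at $P$ contain $\varphi$, so do all winners at every $\varphi$-improvement of $P$. A *$\varphi$-improvement* is a profile obtained when one voter replaces $\neg\varphi$ by $\varphi$ and changes nothing else.

Reinforcement implies homogeneity. We also use the following relaxations.

**Definition 2.** A rule is *weakly reinforcing* if always $F(P)\cap F(Q)\subseteq F(P+Q)$. For $0<\varepsilon\le\frac12$, call $J$ an *$\varepsilon$-consensus* of $P$ if $\nu(P,\varphi)>1-\varepsilon$ for all $\varphi\in J$. A rule is *$\varepsilon$-preserving* if $F(P)=\{J\}$ in that case, and *weakly $\varepsilon$-preserving* if $J\in F(P)$.

These requirements weaken as $\varepsilon$ decreases. A (weakly) majority-preserving rule is (weakly) $\varepsilon$-preserving for every $\varepsilon$.

Let $X$ be a nonempty family of subsets of a finite set $I$. The agenda $\mathcal A(I,X)$ has one atom for each $u\in I$, and its constraint says that the set of accepted atoms belongs to $X$. We identify its rational judgment sets with the members of $X$.

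A rule is *anonymous* if it ignores the order of the voters. It is *neutral* if, on each $\mathcal A(I,X)$, we have $F(\sigma P)=\sigma F(P)$ for every permutation $\sigma$ of $I$ that preserves $X$. These two conditions are assumed only where stated.

## 3 Judgment aggregation rules

### 3.1 Four basic rules

The *median rule* MED selects the sets $J$ maximizing $\sum_{\varphi\in J}N(P,\varphi)$. It is majority-preserving, monotonic and reinforcing [6]. The *plurality rule* PLU selects the judgment sets occurring most often in $P$. The rule ALL selects every rational judgment set. The rule SUP selects those containing all unanimous propositions, that is,
$$\mathrm{SUP}(P)=\{J:\nu(P,\varphi)>0\text{ for all }\varphi\in J\}.$$

**Proposition 1.** PLU, ALL and SUP are monotonic. Moreover:

1. PLU is strongly unanimous and reinforcing.
2. ALL is weakly majority-preserving, weakly unanimous and reinforcing. It is neither majority-preserving nor strongly unanimous.
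3. SUP is weakly majority-preserving, strongly unanimous and homogeneous. It is not majority-preserving.

*Proof.* A $\varphi$-improvement cannot lower the frequency of a set containing $\varphi$, or raise that of a set containing $\neg\varphi$. So PLU is monotonic. ALL and SUP select every voter's judgment set, so if all their winners contain $\varphi$, no $\varphi$-improvement exists.

PLU maximizes a score that is additive in the profile. If two scores have a common maximizer, the maximizers of their sum are exactly the common maximizers. This gives reinforcement. The other positive claims are immediate, and an agenda with one unconstrained atom gives the negative ones. ∎

### 3.2 Rules that first try the majority

For a rule $F$, let $F^{\mathrm{maj}}(P)$ be $E(P)$ if this set is nonempty, and $F(P)$ otherwise.

**Proposition 2.** $F^{\mathrm{maj}}$ is majority-preserving. It inherits from $F$ each of weak unanimity, strong unanimity, homogeneity and monotonicity.

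*Proof.* Only monotonicity needs an argument. Suppose all members of $F^{\mathrm{maj}}(P)$ contain $\varphi$, and let $P'$ be a $\varphi$-improvement. A member of $E(P')$ containing $\neg\varphi$ would lie in $E(P)$, so there is none. This settles the case $E(P')\ne\emptyset$. A member of $E(P)$ contains $\varphi$ and so lies in $E(P')$. Thus if $E(P')$ is empty, so is $E(P)$, and the monotonicity of $F$ applies. ∎

### 3.3 A relaxed median rule

A set $J$ wins under MED exactly when, for every $J'\neq J$, the propositions in $J\setminus J'$ have average support at least $\frac12$. We lower this requirement and add unanimity.

**Definition 3.** For $0<\varepsilon\le\frac12$, let $G_\varepsilon(P)$ be the set of all $J\in\mathrm{SUP}(P)$ such that
$$\sum_{\varphi\in J\setminus J'}\bigl(\nu(P,\varphi)-\varepsilon\bigr)\ge0\qquad\text{for every }J'.\tag{2}$$
Put $\varepsilon_m=\min\{\frac12,\ 2/(1+\sqrt m)\}$.

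**Proposition 3.** On an agenda with $m$ issues and for $\varepsilon\le\varepsilon_m$, the set $G_\varepsilon(P)$ is never empty. The resulting rule is $\varepsilon$-preserving, strongly unanimous and weakly reinforcing. It is also weakly majority-preserving, monotonic, homogeneous, anonymous and neutral.

The proof bounds the best voter's judgment set by the average one, as in the work of Endriss and Grandi on representative voters [4].

*Proof.* Write $\nu(\varphi)=\nu(P,\varphi)$ and $t_+=\max(t,0)$. Choose $J\in\mathrm{SUP}(P)$ minimizing
$$D(J)=\sum_{\varphi\in J}(\varepsilon-\nu(\varphi))_+ .$$
We verify (2) for $J$.

Suppose $J'\in \mathrm{SUP}(P)$. Since $\varepsilon\le\frac12$, we have $\nu(\varphi)-\varepsilon\ge\varepsilon-\nu(\neg\varphi)$. Therefore
$$\nu(\varphi)-\varepsilon=(\nu(\varphi)-\varepsilon)_+-(\varepsilon-\nu(\varphi))_+\ \ge\ (\varepsilon-\nu(\neg\varphi))_+-(\varepsilon-\nu(\varphi))_+ .$$
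Summing over $J\setminus J'$ shows that the sum in (2) is at least $D(J')-D(J)\ge0$.

Suppose $J'\notin\mathrm{SUP}(P)$. Then $J\setminus J'$ contains a unanimous proposition, so the sum in (2) is at least $1-\varepsilon-D(J)$. Each voter's judgment set lies in $\mathrm{SUP}(P)$. Hence $D(J)$ is at most the average of $D$ over the voters, which is
$$\sum_{\varphi}\nu(\varphi)\,(\varepsilon-\nu(\varphi))_+ ,$$
summed over all $2m$ propositions. Each issue has at most one proposition with support below $\varepsilon$, so it contributes at most $\varepsilon^2/4$. The unanimous issue contributes nothing. The sum in (2) is therefore at least
$$1-\varepsilon-\frac{(m-1)\varepsilon^2}{4}=\frac{(2-\varepsilon)^2-m\varepsilon^2}{4}\ \ge\ 0.\tag{3}$$
Thus $J\in G_\varepsilon(P)$.

If $J^*$ is an $\varepsilon$-consensus, every other set fails (2) against $J'=J^*$. So the rule is $\varepsilon$-preserving. The conditions for $J$ to win are linear inequalities in the supports, which gives weak reinforcement. They involve only the supports of members of $J$, and are preserved when these increase. Hence a set containing $\neg\varphi$ that wins after a $\varphi$-improvement also won before it, which gives monotonicity. The remaining claims are immediate. ∎

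### 3.4 A monotonic extension of the Borda rule

Dietrich's reversal score [2] is $\mathrm{rev}(J,\varphi)=\min\{d_H(J,J'):\varphi\notin J'\}$, where $d_H$ is the Hamming distance. We set it to $0$ if no such $J'$ exists. His rule weights propositions by the reversal scores of the voters' judgment sets. It extends the Borda rule but is not monotonic [6]. (For another Borda-like approach, see [3].) We use the reversal scores of the collective judgment set instead:
$$F_{\mathrm{out}}(P)=\operatorname*{argmin}_J\ \sum_{\varphi\in J}\mathrm{rev}(J,\varphi)\,N(P,\neg\varphi).$$

**Proposition 4.** $F_{\mathrm{out}}$ is monotonic and reinforcing. On the preference agenda with the transitivity constraint, it selects exactly the rankings that order the alternatives by non-increasing Borda score.

*Proof.* A $\varphi$-improvement weakly lowers the cost of every set containing $\varphi$ and weakly raises the cost of every other set. This gives monotonicity. Reinforcement follows from additivity, as for PLU.

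Let $r(x)$ be the position of $x$ in a ranking $\succ$, with the top in position 1. If $x\succ y$, the reversal score of this comparison is $r(y)-r(x)$. Moving $x$ just below $y$ achieves this value. Conversely, reversing the comparison also forces each intermediate alternative to be reversed with $x$ or with $y$.

Let $M(x,y)$ be the majority margin of $x$ over $y$. Then $b(x)=\sum_yM(x,y)$ is a positive affine transform of the Borda score. The cost of $\succ$ is
$$\sum_{x\succ y}(r(y)-r(x))\,\frac{|P|-M(x,y)}2=\text{constant}+\frac12\sum_x r(x)b(x).$$
The rearrangement inequality completes the proof. ∎

## 4 Majority-preservation against unanimity and reinforcement

### 4.1 An impossibility for every supermajority

**Theorem 1.** Let $0<\varepsilon\le\frac12$ and let $q\ge3/\varepsilon$ be prime. There is an agenda with $q^3$ issues on which

1. no rule is $\varepsilon$-preserving, weakly unanimous and weakly reinforcing;
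2. no rule is weakly $\varepsilon$-preserving, strongly unanimous and reinforcing.

*Proof.* Let $I$ be the set of polynomials of degree at most 2 over $\mathbb F_q$. Let $X$ consist of $\emptyset$ and the $q^2$ sets
$$J_{a,b}=\{f\in I:f(a)=b\},\qquad a,b\in\mathbb F_q .$$
For $f\in I$, let $P_f$ be the profile with the $q$ voters $J_{a,f(a)}$, $a\in\mathbb F_q$. The atom $f$ is unanimous in $P_f$. In both parts, therefore, $F(P_f)$ contains one of the sets $J_{a,b}$.

There are $q^3$ polynomials and $q^2$ such sets. Hence there are distinct $f_1,\dots,f_q$ whose profiles have a common winner $J\ne\emptyset$. Let $Q=P_{f_1}+\dots+P_{f_q}$, a profile with $q^2$ voters.

Distinct polynomials in $I$ agree in at most two points. So every atom $g$ satisfies
$$N(Q,g)=\sum_{i=1}^q|\{a:g(a)=f_i(a)\}|\le q+2(q-1)<\varepsilon q^2 .$$
Thus $\emptyset$ is an $\varepsilon$-consensus of $Q$.

In part 1 this gives $F(Q)=\{\emptyset\}$, whereas weak reinforcement gives $J\in F(Q)$. In part 2 it gives $\emptyset\in F(Q)$. But reinforcement gives $F(Q)=\bigcap_iF(P_{f_i})$, and strong unanimity excludes $\emptyset$ from this intersection. ∎

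### 4.2 The supermajority threshold

Let $\varepsilon^*(m)$ be the supremum of those $\varepsilon\in(0,\frac12]$ for which some rule is $\varepsilon$-preserving, strongly unanimous and weakly reinforcing on all agendas with at most $m$ issues.

**Theorem 2.**

1. For every $m\ge9$ we have $\varepsilon^*(m)\ge 2/(1+\sqrt m)$.
2. If $m=q^2+q+1$ for a prime power $q$, then $\varepsilon^*(m)\le 2/(q+1)$.
3. As $m\to\infty$, we have $\varepsilon^*(m)=(2+o(1))/\sqrt m$.
4. Let $m=q^2$ for a prime power $q\ge3$. Among anonymous and neutral rules, the largest admissible $\varepsilon$ is exactly $2/(1+\sqrt m)$. This remains so if strong unanimity is replaced by weak unanimity.

Part 2 uses the convexity of winning regions, a method that goes back to Young [9].

*Proof.* Part 1 is Proposition 3.

*Part 2.* Let $I$ be the point set of the projective plane of order $q$, and let $X$ consist of $\emptyset$ and the lines. There are $m$ points and $m$ lines, and each point is on $q+1$ lines. Suppose $F$ has the three properties on $\mathcal A(I,X)$ with $\varepsilon>2/(q+1)$. Write $w(P)=(\nu(P,v))_{v\in I}$.

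For a line $L$, let $W_L=\{w(P):L\in F(P)\}$. This set is nonempty, since strong unanimity gives $F(\langle L\rangle)=\{L\}$. By weak reinforcement, applied to sums of multiples of profiles, it is closed under rational convex combinations. So its closure is compact and convex.

Every vector in $W_L$ has a coordinate at least $\varepsilon$, for otherwise $\emptyset$ would be the only winner. The same holds in the closure. The minimax theorem now gives a probability vector $\lambda_L$ on $I$ such that
$$\lambda_L\cdot w(P)\ge\varepsilon\qquad\text{whenever }L\in F(P).\tag{4}$$
Write $\lambda_L=\theta_L\mu_L+(1-\theta_L)\mu'_L$, where $\theta_L\in[0,1]$ and $\mu_L,\mu'_L$ are probability vectors on $L$ and on $I\setminus L$ respectively.

Since $\sum_{u}\sum_{L\ni u}\mu_L(u)=m$, some point $u$ satisfies $\sum_{L\ni u}\mu_L(u)\le1$. For this point,
$$\sum_{L\ni u}(\varepsilon-\mu_L(u))_+\ge(q+1)\varepsilon-1>1 .$$
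We can therefore choose rationals $\alpha_L\ge0$, one for each line through $u$, with sum 1 and such that
$$\alpha_L<\varepsilon-\mu_L(u)\qquad\text{whenever }\alpha_L>0 .$$
Let $P$ be a profile in which a fraction $\alpha_L$ of the voters submit $L$. The atom $u$ is unanimous. Each other point $v$ has support $\alpha_L<\varepsilon$, where $L$ is the line through $u$ and $v$.

By strong unanimity, any winner at $P$ is a line $L$ through $u$. It has $\alpha_L>0$, since otherwise its other points would be unanimously rejected. Hence
$$\mu_L\cdot w(P)\le\mu_L(u)+\alpha_L<\varepsilon\qquad\text{and}\qquad\mu'_L\cdot w(P)<\varepsilon .$$
This contradicts (4).

*Part 3.* The function $\varepsilon^*$ is non-increasing. By the prime number theorem, the largest prime $q$ with $q^2+q+1\le m$ is $(1-o(1))\sqrt m$. Now apply parts 1 and 2.

*Part 4.* Proposition 3 attains the stated value. For the converse, let $I=\mathbb F_q^2$, and let $X$ consist of $\emptyset$ and the affine lines. Let $P_u$ list the $q+1$ lines through $u$ once each.

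By weak unanimity, one of these lines wins at $P_u$. The affine bijections fixing $u$ permute them transitively, so by anonymity and neutrality they all win. Weak reinforcement then makes each line $L$ a winner at $Q=\sum_{u\in L}P_u$.

This profile has $q(q+1)$ voters. A point of $L$ is accepted by $(q+1)+(q-1)=2q$ of them, and any other point by $q$. If $\varepsilon>2/(q+1)$, then $\emptyset$ is an $\varepsilon$-consensus of $Q$, and the rule is not $\varepsilon$-preserving. ∎

### 4.3 Small agendas

We return to the properties of Definition 1.

**Proposition 5.**

1. MED is strongly unanimous on all agendas with at most 8 issues, and weakly unanimous on all agendas with at most 9 issues.
2. There are agendas with 9 and 10 issues on which no anonymous, neutral, majority-preserving and reinforcing rule is, respectively, strongly and weakly unanimous.
3. There are agendas with 10 and 11 issues on which no majority-preserving and reinforcing rule is, respectively, strongly and weakly unanimous.

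*Proof.* For part 1, observe that $G_{1/2}(P)=\mathrm{MED}(P)\cap\mathrm{SUP}(P)$. This set is nonempty for $m\le9$ by Proposition 3. For $m\le8$, inequality (3) is strict. So every $J'\notin\mathrm{SUP}(P)$ has a lower median score than the set $J$ chosen in that proof.

For part 2, let $|I|=m$, and let $X$ consist of $\emptyset$ and all three-element subsets of $I$. Let $P_u$ list the triples containing $u$ once each. As in Theorem 2(4), all these triples win at $P_u$. Fix a triple $T$ and put $Q=\sum_{u\in T}P_u$. Reinforcement gives $T\in F(Q)=\bigcap_{u\in T}F(P_u)$.

For $m=9$, the profile $Q$ has 84 voters, and each atom is accepted by 42 or 21 of them. Thus $\emptyset\in E(Q)=F(Q)$, although strong unanimity excludes $\emptyset$ from each $F(P_u)$. For $m=10$ it has 108 voters, and each atom is accepted by 52 or 24. Thus $F(Q)=\{\emptyset\}$, contradicting $T\in F(Q)$.

Part 3 is proved in the Appendix. ∎

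## 5 Realizable combinations of properties

The *type* of a rule is the quadruple $(M,U,R,O)$ recording the highest level it satisfies on all agendas:

| | 0 | 1 | 2 |
|---|---|---|---|
| $M$ | neither | weakly majority-preserving | majority-preserving |
| $U$ | neither | weakly unanimous | strongly unanimous |
| $R$ | neither | homogeneous | reinforcing |
| $O$ | not monotonic | monotonic | |

There are 54 conceivable types. Two lemmas provide the constructions we need.

**Lemma 1.** Let $F$ be a rule, and let $F'$ be defined on all agendas or on just one. There is a rule that has each property of Definition 1 exactly when both $F$ and $F'$ have it.

*Proof.* Split the atoms of the language into two infinite sets, and fix a bijection from the set of all atoms onto each. Every agenda then has two renamed copies, one over each set. On first copies, apply $F$ through the renaming. On second copies of agendas where $F'$ is defined, apply $F'$ through the renaming. On all remaining agendas, apply $F$. Each property is a condition on one agenda at a time and is unaffected by renaming. ∎

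**Lemma 2.** On some agenda there is a rule that is majority-preserving, strongly unanimous and reinforcing, but not monotonic.

*Proof.* Take $I=\{a,b,c,d\}$ with the rational sets
$$A=\{a,d\},\qquad B=\{b\},\qquad C=\{c\},\qquad C'=\{c,d\}.$$
Suppose they occur $\alpha,\beta,\gamma,\gamma'$ times in a profile $P$ with $n$ voters. Then $A\in E(P)$ iff $\alpha\ge n/2$, and $B\in E(P)$ iff $\beta\ge n/2$. Also, $E(P)$ meets $\{C,C'\}$ iff $\gamma+\gamma'\ge n/2$.

Put $h(P)=2\alpha-2\beta+\gamma$. Let $S(P)$ be $\{A\}$, $\{A,B\}$ or $\{B\}$ according as $h(P)$ is positive, zero or negative. We show that $H=S^{\mathrm{maj}}$ is the required rule.

If $\alpha\ge n/2$, then $h(P)\ge0$. If $\beta\ge n/2$, then $\alpha+\gamma\le\beta$, so $h(P)\le-\gamma\le0$. In either case, $h(P)=0$ iff $\alpha=\beta=n/2$. Two facts follow:

- If $H(P)$ meets $\{A,B\}$, then $\nu(P,c)\le\frac12$ and $H(P)\cap\{A,B\}=S(P)$.
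- If $\nu(P,c)<\frac12$, then $H(P)=S(P)$.

Suppose $H(P)\cap H(Q)\ne\emptyset$. If both profiles are majority-consistent, reinforcement follows from (1). Otherwise one of them, say $P$, has $\nu(P,c)<\frac12$. The common winners then lie in $\{A,B\}$, so $\nu(P+Q,c)<\frac12$, and $h(P),h(Q)$ do not have strictly opposite signs. As $h$ is additive,
$$H(P+Q)=S(P+Q)=S(P)\cap S(Q)=H(P)\cap H(Q).$$

A majority-inconsistent profile contains $A$, $B$ and one of $C,C'$, so it has no unanimous proposition. Hence $H$ is strongly unanimous.

Finally, $H(\langle A,B,C\rangle)=\{A\}$, while the $d$-improvement $\langle A,B,C'\rangle$ has winners $A$ and $B$. Since $d\in A\setminus B$, monotonicity fails. ∎

**Theorem 3.** A quadruple $(M,U,R,O)$ is the type of some rule if and only if
$$R\le1\qquad\text{or}\qquad M+U\le2 .$$
Thus exactly 48 types occur.

*Proof.* Necessity follows from the two parts of Theorem 1.

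For sufficiency, let $K$ agree with $\mathrm{PLU}^{\mathrm{maj}}$ when the number of voters is odd, and with $\mathrm{SUP}^{\mathrm{maj}}$ when it is even. We claim the following types.

| Rule | Type | Rule | Type |
|---|---|---|---|
| MED | $(2,0,2,1)$ | $\mathrm{SUP}^{\mathrm{maj}}$ | $(2,2,1,1)$ |
| PLU | $(0,2,2,1)$ | $\mathrm{ALL}^{\mathrm{maj}}$ | $(2,1,1,1)$ |
| ALL | $(1,1,2,1)$ | $K$ | $(2,2,0,1)$ |
| SUP | $(1,2,1,1)$ | | |

The positive claims were established in Section 3. For $K$, note that an improvement does not change the number of voters. The negative claims follow from Proposition 1 and Theorem 1, with two exceptions.

For these, take the agenda whose rational sets are $\{1\},\{2\},\{3\},\{4\}$. At $\langle\{1\},\{2\},\{3\}\rangle$, the rule $\mathrm{ALL}^{\mathrm{maj}}$ selects $\{4\}$, so it is not strongly unanimous. At $P=\langle\{1\},\{1\},\{2\},\{2\},\{3\}\rangle$, we have $\{3\}\in K(2P)\setminus K(P)$, so $K$ is not homogeneous.

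By Lemma 1, the types that occur are closed under coordinatewise minimum. The minima of the types of MED, PLU and ALL give all $(M,U,2,1)$ with $M+U\le2$. The type $(0,2,1,1)$ comes from PLU and $\mathrm{SUP}^{\mathrm{maj}}$, and $(2,0,1,1)$ comes from MED and $\mathrm{SUP}^{\mathrm{maj}}$. Together with the table, this gives all $(M,2,1,1)$ and all $(2,U,1,1)$, hence all $(M,U,1,1)$. Taking minima with the type of $K$ gives all $(M,U,0,1)$.

Finally, combining any of these rules with the rule of Lemma 2 changes $O$ to 0 and leaves the other coordinates unchanged. ∎

## 6 Summary

By Theorem 3 there are exactly four maximal types. The first row below uses the positive results of [6] on the ranked agenda and leximax rules.

| Rule | Majority-preservation | Unanimity | Monotonicity | Homogeneity | Reinforcement |
|---|---|---|---|---|---|
| Ranked agenda, leximax | yes | strong | yes | yes | no |
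| MED | yes | no | yes | yes | yes |
| PLU | no | strong | yes | yes | yes |
| ALL | weak | weak | yes | yes | yes |

The dominance relation of [6] does not count weak majority-preservation. For that relation, the first three rows are exactly the undominated combinations among all rules. The third is attained by none of the ten rules studied there.

Three quantitative questions remain open.

- Theorem 2 is sharp for weak reinforcement. With full reinforcement we know only that the threshold lies between $1/(m+1)$ and $(2+o(1))/\sqrt m$. The lower bound comes from PLU: an $\varepsilon$-consensus is submitted by more than a fraction $1-m\varepsilon$ of the voters, and every other set by less than a fraction $\varepsilon$.
- With weak unanimity and weak reinforcement, but no symmetry assumption, Theorems 1 and 2 place the threshold only between $(2+o(1))m^{-1/2}$ and $(3+o(1))m^{-1/3}$.
- Without anonymity and neutrality, Proposition 5 leaves undecided strong unanimity on 9 issues and weak unanimity on 10.

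## Appendix: Proof of Proposition 5(3)

Step 1 follows the cancellation argument of Young and Levenglick [10]. The regrouping in Step 2 is of the kind used for median functions on graphs [1, 5].

Partition $I$ into five blocks $B_1,\dots,B_5$ of sizes $k_1,\dots,k_5$. Let $X$ consist of all subsets of $I$ that contain a block. We use the following sizes and auxiliary constants.

| Case | $(k_1,\dots,k_5)$ | $(c_1,\dots,c_5)$ |
|---|---|---|
| strong unanimity | $(2,2,2,2,2)$ | $(1,1,1,1,1)$ |
| weak unanimity | $(2,2,2,2,3)$ | $(4,4,4,4,3)$ |

Suppose $F$ is majority-preserving, reinforcing and unanimous in the relevant sense on $\mathcal A(I,X)$.

**Step 1: only margins matter.** The margin vector of $P$ is $(2N(P,u)-|P|)_{u\in I}$. The profiles $\langle I\rangle$, $\langle B_1,\dots,B_5\rangle$ and $\langle I\setminus\{u\}\rangle$ have margin vectors $\mathbf 1$, $-3\cdot\mathbf 1$ and $\mathbf 1-2e_u$. These positively span $\mathbb Q^I$. So every rational vector is a positive multiple of a margin vector.

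Suppose $P$ and $Q$ have positively proportional margin vectors. By homogeneity we may replace them by multiples, so that their margins are equal and some profile $Z$ has the opposite margins. Then $F(P+Z)=F(Z+Q)=X$ by majority-preservation. Hence $F(P)=F(P+Z+Q)=F(Q)$.

Thus $F$ induces a map $f$ on $\mathbb Q^I$ with the following properties:

- $f$ is invariant under positive rational scaling.
- $f(s+t)=f(s)\cap f(t)$ whenever this intersection is nonempty.
- If some $x\in X$ has $s\ge0$ on $x$ and $s\le0$ off $x$, then $f(s)$ is the set of all such $x$. In particular, $f(0)=X$.

**Step 2: an exchange property.** *Let $x\in f(s)$ and $y\in f(t)$, with $s\ge t$ on $y\setminus x$ and $s\le t$ on $x\setminus y$. Then $y\in f(s)$, and $s=t$ on $x\triangle y$.*

Let $r$ equal $-t$ on $x\triangle y$, a large positive integer on $x\cap y$, and a large negative integer elsewhere. By majority-preservation, $x\in f(r+t)$ and $y\in f(s+r)$. Therefore
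$$f(s)\cap f(r+t)=f(s+r+t)=f(s+r)\cap f(t).$$
The left side contains $x$ and the right side contains $y$. So $y\in f(s)$ and $x\in f(s+r)$. The latter, by majority-preservation, forces $s-t=0$ on $x\triangle y$.

Taking $t=0$ gives a consequence:

$(*)$ If $s\le0$, $x\in f(s)$ and $B_j\subseteq x$, then $B_j\in f(s)$ and $s=0$ on $x\setminus B_j$.

**Step 3: using unanimity.** Let $s^0$ equal $-c_j$ on each block $B_j$. By $(*)$, some block $B_i$ belongs to $f(s^0)$. For $a\in B_i$, let $s^a$ equal $-k_ic_i$ at $a$, equal $0$ on $B_i\setminus\{a\}$, and agree with $s^0$ elsewhere. Then
$$\sum_{a\in B_i}s^a=k_is^0 .$$
We claim that no member of $f(s^a)$ contains $a$.

Put $T=\frac12\sum_{j\ne i}c_j$ and $\pi_j=\frac12(1-c_j/T)$ for $j\ne i$. The $\pi_j$ are positive and sum to 1. Form a profile as follows:

- Everyone rejects $a$.
- Half of the voters accept all of $B_i\setminus\{a\}$, and the others accept none of it.
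- For each $j\ne i$, a fraction $\pi_j$ of the voters accept exactly $B_j$ among the atoms outside $B_i$.

Its margin vector is a positive multiple of $t^a=s^a+\delta e_a$, where $\delta=k_ic_i-T$.

In the first case $\delta=0$, and strong unanimity proves the claim. In the second case $\delta$ is $\frac12$ or $1$. By weak unanimity, some member of $f(t^a)$ omits $a$. By majority-preservation, $f(-\delta e_a)$ consists exactly of the members of $X$ omitting $a$. So $f(s^a)=f(t^a)\cap f(-\delta e_a)$, and the claim holds again.

**Step 4: the contradiction.** By the claim and $(*)$, each $f(s^a)$ contains a block other than $B_i$. The vectors $s^a$ all agree outside $B_i$. So by Step 2, such a block for one $a$ belongs to $f(s^a)$ for every $a\in B_i$. Reinforcement gives
$$f(s^0)=\bigcap_{a\in B_i}f(s^a).$$
The left side contains $B_i$, and by the claim the right side does not. ∎
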